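# OPTIMAL REGULARITY IN MEAN FIELD GAMES WITH JUMPS AND GENERAL MOVING COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic Mean Field Games with local congestion on a compact metric space, where a jump from $x$ to $y$ costs $c(x,y)$. The cost satisfies the triangle inequality and is Lipschitz off the diagonal, and the potentials are Lipschitz. There may be finitely many populations, with different jump costs and different time-independent tastes. For a uniformly convex congestion energy, we prove that the total density is Lipschitz in time, uniformly in space. If the jump costs are Lipschitz everywhere, or if there is one population with a regular initial density, we construct a Nash equilibrium whose price is Lipschitz in time and $1/2$-Hölder in space. This holds for general convex superlinear congestion energies, including capacity constraints, and an explicit example shows that it cannot be improved. For several populations paying a fixed fee per jump, with Lipschitz initial densities and uniformly convex energy, the density is $1/3$-Hölder in space. When tastes depend smoothly on time, the Lipschitz estimate is replaced by an $H^1$ estimate whose integrability exponent is optimal.

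## 1. Introduction

This paper is concerned with games in which a continuum of agents change position by jumping, and pay for each jump. The example to keep in mind is a housing market. We ask how regular the population density and the prices are, given that individual trajectories are discontinuous.

Mean Field Games were introduced by Lasry and Lions [11] and by Huang, Malhamé and Caines [10]. In the usual first-order models, an agent pays a kinetic energy and a running cost $V+f'(\rho)$, where $\rho$ is the density of players and $f$ is convex. Regularity is needed even to state the equilibrium condition in a classical way, since the running cost must be integrated along individual curves.

For these models one knows Sobolev and $L^\infty$ estimates in every dimension [9, 12, 16], and classical solvability under conditions which exclude empty regions [14]. Fine regularity up to the empty region is known in dimension one [4, 15]. For capacity constraints, where the multiplier is a price, we refer to [3, 13]. These works use a cost of motion which is superlinear in the velocity.

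With the real estate market as a motivation, Dumas and Santambrogio [6] replaced the kinetic energy by the number of jumps. This leads to
$$\min\ \int_0^T\!\!\int_\Omega\big(\lambda|\dot\rho|+f(\rho)+V\rho\big)\,dx\,dt+\int_\Omega\Psi\,d\rho_T .\tag{1}$$
For uniformly convex $f$, they proved that $\rho\in \mathrm{Lip}([0,T];L^2)$ whenever $V$ is in this space. They also proved that $\rho$ inherits the spatial modulus of continuity of the data, under Dirichlet conditions or on sets where $\Psi$ is constant. Their later paper [7] adds a non-local interaction and keeps the same jump cost. Games of impulse control with Brownian noise are studied by Bertucci [2]. Curves of bounded variation for the distance $W_1$ appear in [1] and, as a regularizer for inverse problems, in [5].

In (1), crossing the street costs as much as crossing the country, and all households are alike. As a result, the optimality conditions at different points are coupled only through one scalar multiplier, a fact on which the proofs in [6] rely. This structure is lost when the cost depends on the distance.

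We consider finitely many types of agents. An agent of type $i$ minimizes
$$J_i^p(\gamma)=S_i(\gamma)+\int_0^T\big(p(t,\gamma(t))+A_i(\gamma(t))\big)\,dt+\Psi_i(\gamma(T)).\tag{2}$$
Here $S_i$ adds up the costs $c_i(x,y)$ of the jumps, and $A_i$ is a time-independent taste. The *price* $p$ is tied to the total density by $p-V\in\partial f(\rho)$. When $f$ imposes a capacity $\rho\le M$, the function $p-V$ plays the role of a rent. The main examples are
$$c(x,y)=\mathbb 1_{x\ne y},\qquad c(x,y)=|x-y|,\qquad c(x,y)=\lambda\mathbb 1_{x\neq y}+|x-y| .$$
The first gives a problem of the form (1). The second is the first-order game with Lagrangian $|\dot\gamma|$. The third is the standard cost of impulse control.

We assume that the costs satisfy the triangle inequality and are Lipschitz off the diagonal, that $V,A_i,\Psi_i$ are Lipschitz, and that $f$ is convex, superlinear and finite near the mean density. The results are the following.

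- **Regularity in time (Theorem 3.4).** If $f$ is $c_0$-convex and $v_-(t)\le\partial_tV\le v_+(t)$, then for arbitrary initial measures the density is bounded and
$$|\partial_t\rho(t,x)|\le \frac{v_+(t)-v_-(t)}{c_0}.$$
This estimate does not depend on the jump costs, the tastes or the state space.

- **Regularity in space and equilibria (Theorem 4.3).** Suppose that the costs are Lipschitz everywhere, or that there is one type with a regular initial density. Then there is a Nash equilibrium with
$$v_-(t)\le\partial_tp\le v_+(t),\qquad |p(t,x)-p(t,x')|\le C\,d(x,x')^{1/2}.$$
The constant does not depend on $f$. Empty and saturated regions are allowed, in any dimension. For several types paying a fixed fee, with Lipschitz initial densities and $c_0$-convex $f$, the density is $1/3$-Hölder in space. We do not know whether this last exponent is optimal.

- **Optimality (Proposition 5.1).** For the second and third costs above, even with $V\in C^\infty$ and a positive density, the solution may be no better than Lipschitz in time and $1/2$-Hölder in space.

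The method is a maximum principle of a different kind from the one in [6]. An agent may advance or postpone a jump without paying more for moving. Comparing these two options, as in the classical Weierstrass–Erdmann conditions, shows that agents only move towards places where the price grows no faster than at their origin. A region where the price outgrows $V$ everywhere would have to gain population, but nobody enters it. The resulting estimate is local in time, like the estimate of Giacomelli and Łasica [8] for one-dimensional total variation denoising in the Euclidean norm.

Section 2 develops this idea in a finite game, and Section 3 passes to the limit. Section 4 treats regularity in space, and Section 5 contains the example. In Section 6 the tastes depend on time. An $H^1$ estimate survives, but long chains of simultaneous moves rule out any $L^q$ bound on $\partial_t\rho$ for $q>2$.

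## 2. Lipschitz regularity in the discrete setting

Let $(\Omega,d)$ be a compact metric space, with a reference probability measure $dx$ of full support. The types form a finite set $I$. The initial distributions $m_0^i$ are nonnegative measures whose masses add up to $1$. We make three assumptions.

**(H1)** Each $c_i:\Omega^2\to[0,\infty)$ vanishes exactly on the diagonal and satisfies $c_i(x,z)\le c_i(x,y)+c_i(y,z)$. Off the diagonal it coincides with a function $k_i:\Omega^2\to[0,\infty)$ which is $K$-Lipschitz in each variable.

**(H2)** The functions $V(t,\cdot)$, $A_i$ and $\Psi_i$ are $K$-Lipschitz. For every $x$, the function $V(\cdot,x)$ is Lipschitz and
$$-L\le v_-(t)\le\partial_tV(t,x)\le v_+(t)\le L\quad\text{for a.e. }t,$$
where $v_\pm$ are measurable.

**(H3)** The function $f:\mathbb R\to(-\infty,+\infty]$ is convex and lower semicontinuous, equals $+\infty$ on $(-\infty,0)$, and satisfies $f(s)/s\to\infty$ as $s\to\infty$. It is finite on $[1-\eta,1+\eta]$ for some $\eta\in(0,1)$.

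We do not require $c_i$ to be symmetric. Note that $c_i\le k_i$ and that $c_i$ is lower semicontinuous. We call $f$ *$c_0$-convex* if $f(s)-c_0s^2/2$ is convex, with $c_0>0$. The Legendre transform $F=f^*$ is finite, convex and nondecreasing. If $f$ is $c_0$-convex, then $F'$ is $1/c_0$-Lipschitz.

**Approximations.** Fix a large integer $N$, and set $h=T/N$ and $\delta=N^{-2}$. Constants denoted by $C$ depend on the data but not on $N$.

Divide $\Omega$ into finitely many Borel cells of positive measure and diameter at most $\delta$. For instance, use the Voronoi cells of a maximal $\delta/2$-separated set. Choose a point in each cell. Let $X$ be the set of these points, $\Pi:\Omega\to X$ the corresponding projection, and $w_x$ the measure of the cell of $x$. Put $V_j=V(jh,\cdot)$.

The discrete initial measures are $\mu^i=\Pi_\#m^i_{0,N}$, where $m^i_{0,N}\to m_0^i$ in total variation. We take $m^i_{0,N}=m_0^i$, except in one case in Section 4. Their total mass $|\mu|$ satisfies $\big||\mu|-1\big|\le\eta/2$ for large $N$.

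We replace $F$ by $F_N(q)=F(q)+e^q/N$. All subgradients of $F_N$ are positive, and
$$\rho\in\partial F_N(q),\quad\rho'\in\partial F_N(q'),\quad q<q'\quad\Longrightarrow\quad\rho<\rho'.\tag{3}$$

As in [6], a last jump at time $T$ is included in the final cost:
$$\tilde\Psi_i(x)=\min_{y\in\Omega}\{c_i(x,y)+\Psi_i(y)\}=\min\Big\{\Psi_i(x),\ \min_{y\in\Omega}\{k_i(x,y)+\Psi_i(y)\}\Big\}.$$
This function is $K$-Lipschitz and satisfies $\tilde\Psi_i(x)\le c_i(x,y)+\tilde\Psi_i(y)$.

A *path* is a list $\gamma=(\gamma_0,\dots,\gamma_N)\in X^{N+1}$. Given prices $p_1,\dots,p_N:X\to\mathbb R$, its cost for type $i$ is
$$J_i^p(\gamma)=M_i(\gamma)+h\sum_{j=1}^N(p_j+A_i)(\gamma_j),\qquad M_i(\gamma)=\sum_{j=1}^Nc_i(\gamma_{j-1},\gamma_j)+\tilde\Psi_i(\gamma_N).$$
Let $U^p_{i,N}(x)$ be the least cost of a path starting at $x$. Paths which attain it are called *optimal*. The formula for $M_i$ makes sense for lists of any length, and the triangle inequality gives the following rule.

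**(R)** *Repeating an entry does not change $M_i$. Deleting an entry other than the first does not increase $M_i$.*

**Lemma 2.1.** *There are prices $p_j$ and measures $Q_N^i$ on paths with the following properties. The measure $Q_N^i$ has initial marginal $\mu^i$ and is concentrated on paths which are optimal for type $i$. The densities*
$$\rho_j(x)=\frac1{w_x}\sum_iQ^i_N(\{\gamma_j=x\}),\qquad 1\le j\le N,$$
*satisfy $\rho_j\in\partial F_N(q_j)$, where $q_j=p_j-V_j$.*

*Proof.* Write $\langle p\rangle=h\sum_{j,x}w_xp_j(x)$, and consider the finite concave function
$$D(p)=\sum_{i,x}\mu^i(x)U^p_{i,N}(x)-\langle F_N(p-V)\rangle .$$
An agent may jump to any $y$ and stay there. Averaging over $y$ gives $U^p_{i,N}\le C+\langle p\rangle$. By (H3), $F_N(q)\ge q+\eta|q|-C$. Hence $D(p)\le C-\frac\eta2\langle|p|\rangle$, and $D$ has a maximum point.

At this point, $0$ is a supergradient of $D$. Each $U^p_{i,N}(x)$ is a minimum of finitely many affine functions of $p$. Its supergradients are therefore the convex combinations of the gradients of $p\mapsto J_i^p(\gamma)$, over optimal paths $\gamma$. The coefficients of these combinations, multiplied by $\mu^i(x)$, define $Q_N^i$. The component $(j,x)$ of the optimality condition then reads $\rho_j(x)\in\partial F_N(q_j(x))$. ∎

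We fix such a discrete equilibrium. Since $\rho_j>0$, **every point of $X$ is visited at every index $j\ge1$ by an optimal path of some type.**

**Lemma 2.2.** *Let $\gamma$ be optimal for type $i$, and write $\ell_j=p_j+A_i$. For $1\le j<N$,*
$$\ell_j(\gamma_j)\le\ell_j(\gamma_{j+1}),\qquad\ell_{j+1}(\gamma_{j+1})\le\ell_{j+1}(\gamma_j).\tag{4}$$

*Proof.* Replace $\gamma_j$ by $\gamma_{j+1}$. By (R), $M_i$ does not increase, so the running cost cannot decrease. This is the first inequality. For the second, replace $\gamma_{j+1}$ by $\gamma_j$. ∎

**Proposition 2.3.** *For $1\le j<N$ and $x\in X$,*
$$\min_X(V_{j+1}-V_j)\le p_{j+1}(x)-p_j(x)\le\max_X(V_{j+1}-V_j).\tag{5}$$

*Proof.* Put $g=p_{j+1}-p_j$. When we add the two inequalities in (4), the taste $A_i$ cancels. Thus
$$g(\gamma_{j+1})\le g(\gamma_j)$$
for every optimal path of every type.

Let $B=\{x:g(x)>\max_X(V_{j+1}-V_j)\}$. An optimal path which is in $B$ at index $j+1$ was already in $B$ at index $j$. Therefore
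$$\sum_{x\in B}w_x\rho_{j+1}(x)\le\sum_{x\in B}w_x\rho_j(x).$$
On $B$, however, $q_{j+1}>q_j$, and (3) gives $\rho_{j+1}>\rho_j$. So $B$ is empty.

In the same way, no optimal path leaves the set $\{g<\min_X(V_{j+1}-V_j)\}$, while the density strictly decreases at each of its points. This set is also empty. ∎

In particular $|p_{j+1}-p_j|\le Lh$. We use this to compare different places.

**Lemma 2.4.** *Let $x,x'\in X$, $1\le j\le N$ and $\theta\in\{h,2h,\dots,Nh\}$. Then*
$$p_j(x)-p_j(x')\le Kd(x,x')+\frac1\theta\max_i\big(c_i(x,x')+c_i(x',x)\big)+2L\theta .\tag{6}$$

*Proof.* Take an optimal path $\gamma$, of some type $i$, with $\gamma_j=x$. By (4) and (5),
$$\ell_l(\gamma_l)-Lh\le\ell_l(\gamma_{l+1})-Lh\le\ell_{l+1}(\gamma_{l+1})\le\ell_{l+1}(\gamma_l)\le\ell_l(\gamma_l)+Lh .$$
So the running cost along $\gamma$ changes by at most $Lh$ per step, however far $\gamma$ jumps.

Choose a block of $\theta/h$ consecutive indices in $\{1,\dots,N\}$ which contains $j$, and replace $\gamma$ by $x'$ on this block. The new list is obtained by inserting a round trip from $x$ to $x'$, and then deleting and repeating entries. By (R), $M_i$ increases by at most $c_i(x,x')+c_i(x',x)$.

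On the block, the old running cost is at least $\ell_j(x)-L\theta$ and the new one is at most $\ell_j(x')+L\theta$. Optimality gives
$$\theta\big(\ell_j(x)-\ell_j(x')-2L\theta\big)\le c_i(x,x')+c_i(x',x).$$
Since $A_i$ is $K$-Lipschitz, (6) follows. ∎

**Corollary 2.5.** *For large $N$ we have $|p_j|+|q_j|+\rho_j\le C$. Moreover, $\sum_jc_i(\gamma_{j-1},\gamma_j)\le C$ on optimal paths.*

*Proof.* Taking $\theta=T$ in (6) bounds the oscillation of $q_j$. Put $\sigma_j=\rho_j-e^{q_j}/N$, so that $q_j\in\partial f(\sigma_j)$.

The mean of $\rho_j$ is $|\mu|$. At some point, therefore, $\sigma_j\le1+\eta/2$, and there $q_j\le f'_+(1+\eta/2)<\infty$. Hence $q_j\le C$ everywhere, and $e^{q_j}/N\le\eta/4$ for large $N$. At some point we then have $\sigma_j\ge1-3\eta/4$, and there $q_j\ge f'_-(1-3\eta/4)>-\infty$.

This bounds $q_j$, and with it $p_j$ and $\rho_j$. The last claim follows by comparing an optimal path with a constant one. ∎

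## 3. Lipschitz regularity in the continuous setting

Let $\Gamma$ be the set of curves $\gamma:[0,T]\to\Omega$ which have one-sided limits everywhere and are right-continuous on $(0,T)$. Jumps at $0$ and $T$ are allowed. We use the distance
$$d(\gamma(0),\gamma'(0))+d(\gamma(T),\gamma'(T))+\int_0^Td(\gamma(t),\gamma'(t))\,dt,$$
for which the evaluation maps $e_t$ are Borel. The moving cost in (2) is
$$S_i(\gamma)=\sup\Big\{\sum_lc_i(\gamma(t_l),\gamma(t_{l+1})):0=t_0<\dots<t_n=T\Big\}.$$
For a piecewise constant curve this is the sum of the costs of its jumps. For $c_i=d$ it is the total variation.

A *plan* is a family $Q=(Q^i)$ of nonnegative measures on $\Gamma$ such that $(e_0)_\#Q^i=m_0^i$ and $\sum_i(e_t)_\#Q^i=\rho(t,\cdot)\,dx$ for a.e. $t$. We call $\rho$ its density. We minimize, among plans,
$$\mathcal E(Q)=\sum_i\int J_i^V\,dQ^i+\int_0^T\!\!\int_\Omega f(\rho)\,dx\,dt .\tag{7}$$
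The infimum is finite, since the agents can jump at time $0$ to the density $1$.

An *equilibrium* consists of a plan $Q$ and a continuous function $p$ on $[0,T]\times\Omega$ such that:

- $p-V\in\partial f(\rho)$ almost everywhere;
- $Q^i$-a.e. curve minimizes $J_i^p$ among all curves with the same starting point.

**Lemma 3.1.** *The sets $\{S_i\le R\}$ are compact in $\Gamma$.*

*Proof.* The cost $c_i$ is lower semicontinuous and positive off the diagonal. So it has a positive minimum on each nonempty set $\{d\ge\varepsilon\}$. In particular, a map with finite $S_i$ has one-sided limits, and at most countably many discontinuities.

Let $S_i(\gamma_n)\le R$, and let $s_n(t)$ be the moving cost of $\gamma_n$ on $[0,t]$. By Helly's theorem we may assume that $s_n\to s$ pointwise. We may also assume that $\gamma_n$ converges on a countable dense set containing $0$, $T$ and the discontinuities of $s$. The inequality $c_i(\gamma_n(t),\gamma_n(t'))\le s_n(t')-s_n(t)$ for $t<t'$ then shows that $\gamma_n(t)$ is Cauchy for every $t$.

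By lower semicontinuity of $c_i$, the limit has moving cost at most $R$. The same holds after replacing its values in $(0,T)$ by its right limits. Dominated convergence concludes the proof. ∎

For continuous $p$, it follows that $J_i^p$ is lower semicontinuous. So is the bounded function $U_i^p(x)=\min\{J_i^p(\gamma):\gamma(0)=x\}$.

**Lemma 3.2.** *If $(Q,p)$ is an equilibrium, then $Q$ minimizes $\mathcal E$, and $(\tilde Q,p)$ is an equilibrium for every minimizer $\tilde Q$.*

*Proof.* Put $q=p-V$. For any plan $\tilde Q$ with density $\tilde\rho$,
$$\mathcal E(\tilde Q)-\sum_i\int U_i^p\,dm_0^i+\iint F(q)=\sum_i\int\big(J_i^p-U_i^p\circ e_0\big)\,d\tilde Q^i+\iint\big(f(\tilde\rho)+F(q)-q\tilde\rho\big).$$
The integrands on the right are nonnegative. They vanish almost everywhere exactly when $(\tilde Q,p)$ is an equilibrium. ∎

The same identity shows that $Q_N$ minimizes the discrete energy $\mathcal E_N$. This energy is defined as in (7), with the potentials $V_j$ and with $f_N=F_N^*\le f$.

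Given an array $\phi=(\phi_j)$, we write $\phi_N(t,x)=\phi_j(\Pi x)$ for $(j-1)h\le t<jh$, extended to $t=T$ by its last value. In passages to the limit, $p_N,q_N,\rho_N,V_N$ denote these functions of $(t,x)$.

We identify a path of type $i$ with a curve. This curve starts at $\gamma_0$, equals $\gamma_j$ on $[(j-1)h,jh)\cap(0,T)$, and ends at a point attaining the minimum in $\tilde\Psi_i(\gamma_N)$. Its discrete cost then equals its cost $J_i^{p_N}$. In the other direction we use sampling.

**Lemma 3.3.** *For $\gamma\in\Gamma$ and $s\in(0,1)$, define a path by $\gamma^s_0=\Pi\gamma(0)$ and $\gamma^s_j=\Pi\gamma((j-s)h)$. For every array $\phi$,*
$$\int_0^1J_i^\phi(\gamma^s)\,ds\le J_i^{\phi_N}(\gamma)+(2N+1+T)K\delta .$$

*Proof.* We have $c_i(\Pi x,\Pi y)\le c_i(x,y)+2K\delta$. This is trivial if $x=y$, and follows from (H1) otherwise. Hence
$$M_i(\gamma^s)\le S_i(\gamma)+\Psi_i(\gamma(T))+(2N+1)K\delta .$$
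The average over $s$ of $h\sum_j\phi_j(\gamma_j^s)$ equals $\int_0^T\phi_N(t,\gamma(t))\,dt$. The term with $A_i$ gives a further error of at most $TK\delta$. ∎

**Theorem 3.4.** *Assume (H1)–(H3). Then $\mathcal E$ has a minimizer with bounded density. If $f$ is $c_0$-convex, all minimizers have the same density $\rho$, which is Lipschitz in time and satisfies*
$$|\partial_t\rho(t,x)|\le\frac{v_+(t)-v_-(t)}{c_0}\qquad\text{a.e. in }(0,T)\times\Omega.\tag{8}$$

*Proof.* **Step 1: compactness.** By Corollary 2.5 and Lemma 3.1, the measures $Q_N^i$ are carried by a fixed compact set. Along a subsequence, $Q_N^i\rightharpoonup Q^i$, and $\rho_N\rightharpoonup\rho$ weakly-$*$ in $L^\infty$. For continuous $\varphi$,
$$\sum_i\int\!\!\int_0^T\varphi(t,\gamma(t))\,dt\,dQ_N^i=\iint\varphi(t,\Pi x)\rho_N(t,x)\,dx\,dt .$$
Passing to the limit here and in the initial marginals shows that $Q$ is a plan with density $\rho$. This step works for any admissible choice of $m^i_{0,N}$.

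**Step 2: minimality.** Take $m_{0,N}^i=m_0^i$, and let $\tilde Q$ be a plan of finite energy. Its image under $\gamma\mapsto\gamma^s$ is a competitor for $\mathcal E_N$. For a.e. $s$, the densities of this competitor are the cell averages of $\tilde\rho((j-s)h,\cdot)$. We average over $s$ and use Lemma 3.3, the inequality $f_N\le f$ and Jensen's inequality. This gives
$$\mathcal E_N(Q_N)\le\mathcal E(\tilde Q)+o(1).$$

For bounded Borel $\varphi$ we have $f_N(\rho_N)\ge\varphi\rho_N-F(\varphi)-e^\varphi/N$. Integrating, passing to the limit and taking the supremum over $\varphi$ gives $\liminf\iint f_N(\rho_N)\ge\iint f(\rho)$. Also, $J_i^V$ is lower semicontinuous and $V_N\to V$ uniformly. Thus $\mathcal E(Q)\le\mathcal E(\tilde Q)$.

**Step 3: the estimate.** Let $f$ be $c_0$-convex. The density of a minimizer is unique by strict convexity. By (5), both $p_{j+1}-p_j$ and $V_{j+1}-V_j$ lie between the integrals of $v_-$ and $v_+$ over $[jh,(j+1)h]$. Since $\rho_j=F'(q_j)+e^{q_j}/N$ and $q_j$ is bounded,
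$$|\rho_{j+1}-\rho_j|\le\Big(\frac1{c_0}+\frac CN\Big)\int_{jh}^{(j+1)h}(v_+-v_-)\,dt .\tag{9}$$
Let $\varphi$ be compactly supported in $(0,T)\times\Omega$, with $\varphi$ and $\partial_t\varphi$ continuous. Summation by parts and (9) give, in the limit,
$$\Big|\iint\rho\,\partial_t\varphi\Big|\le\frac1{c_0}\iint(v_+-v_-)|\varphi| .$$
This is (8). ∎

**Remark 3.5.** For one type, (7) is equivalent to a problem on curves of measures, in which $\int S\,dQ$ is replaced by the length for the transport cost $W_c$. This is a superposition principle; see [1] for $W_1$.

Indeed, the length of $t\mapsto(e_t)_\#Q$ is at most $\int S\,dQ$. Conversely, given a curve of finite length, glue optimal couplings between the times $0$, $(j-s)h$ and $T$, and average over $s$. The resulting measures on piecewise constant curves are tight by Lemma 3.1. Any limit has the required marginals, and its mean moving cost is at most the length. For $c=2\lambda\mathbb 1_{x\ne y}$ we recover (1).

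## 4. Regularity in space and equilibria

With a fixed fee per jump, agents may never move, so an irregular initial density can persist. We therefore distinguish three cases.

**(A) No fixed fee.** We have $c_i\le Kd$ for every $i$. The initial measures are arbitrary.

**(B) One type.** The cost is any cost satisfying (H1). The initial measure has a continuous density $m_0$, and there is a $K$-Lipschitz function $q_0$ with $q_0(x)\in\partial f(m_0(x))$ for all $x$.

**(C) Several types and a fixed fee.** For some $\lambda>0$,
$$c_i(x,z)+\lambda\le c_i(x,y)+c_i(y,z)\qquad\text{whenever }x\ne y\text{ and }y\ne z .$$
The initial measures have densities with $\sum_i|m_0^i(x)-m_0^i(x')|\le Kd(x,x')$, and $f$ is $c_0$-convex.

For $f(\rho)=\rho^2/2$, case (B) allows any Lipschitz initial density. If $f$ is the indicator function of $[0,M]$ with $M>1$, it allows any continuous density $m_0\le M$, with $q_0=0$.

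In case (B) we take $m_{0,N}=(m_0+e^{q_0}/N)\circ\Pi$. The discrete initial density $\rho_0=\mu/w$ then satisfies $\rho_0\in\partial F_N(q_0)$.

**Lemma 4.1.** *In cases (A) and (B), for $x,x'\in X$, $r=d(x,x')$ and $\theta\in\{h,\dots,Nh\}$,*
$$|p_j(x)-p_j(x')|\le Kr+\frac{2K(1+3T)r}\theta+2L\theta .\tag{10}$$

*Proof.* Case (A) follows from Lemma 2.4. In case (B), the round trip used there is too expensive, and we work with the value function instead. We drop the index $i$.

**Step 1: the value function.** Put $\ell_j=p_j+A$, and define
$$u_N=\tilde\Psi,\qquad u_{j-1}(x)=\min_{y\in X}\{c(x,y)+h\ell_j(y)+u_j(y)\}.$$
The triangle inequality gives $u_j(x)\le c(x,y)+u_j(y)$. Along an optimal path,
$$u_{j-1}(\gamma_{j-1})=c(\gamma_{j-1},\gamma_j)+h\ell_j(\gamma_j)+u_j(\gamma_j)\ge c(\gamma_{j-1},\gamma_j)+u_{j-1}(\gamma_j)\ge u_{j-1}(\gamma_{j-1}).$$
Both inequalities are therefore equalities. Since every point is visited, we obtain
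$$u_{j-1}-u_j=h\ell_j\quad\text{on }X,\qquad 1\le j\le N,\tag{11}$$
and, on optimal paths,
$$u_j(\gamma_j)=c(\gamma_j,\gamma_{j+1})+u_j(\gamma_{j+1}),\qquad 0\le j<N.\tag{12}$$

**Step 2: comparison of two places.** For $0\le j\le N$ set
$$z_j=u_j(x)-u_j(x'),\qquad b_j=q_j(x)-q_j(x').$$
We have $z_N\le Kr$ and $b_0\le Kr$. By (11),
$$|z_j-z_{j-1}+hb_j|\le2Khr .\tag{13}$$

Suppose an optimal path enters $x$ from $y\ne x$ between indices $j$ and $j+1$. By (12), $u_j(x)=u_j(y)-k(y,x)$, whereas $u_j(x')\ge u_j(y)-k(y,x')$. Hence $z_j\le Kr$. If an optimal path leaves $x'$ for $y\ne x'$, then $u_j(x')=k(x',y)+u_j(y)$ and $u_j(x)\le k(x,y)+u_j(y)$. Again $z_j\le Kr$.

Consequently, $z_j>Kr$ implies $\rho_{j+1}(x)\le\rho_j(x)$ and $\rho_{j+1}(x')\ge\rho_j(x')$. By (3),
$$z_j>Kr\quad\Longrightarrow\quad b_{j+1}\le b_j .\tag{14}$$

**Step 3: $u_j$ is Lipschitz.** Suppose $z_j>Kr$. Let $\{a,\dots,e\}$ be the largest block of indices containing $j$ on which $z>Kr$. Then $e<N$, and (14) gives $b_a\ge\dots\ge b_{e+1}$.

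If $b_j\le Kr$, we sum (13) from $j+1$ to $e+1$ and obtain $z_j\le z_{e+1}+3KTr$.

If $b_j>Kr$, then $b_a>Kr$, which forces $a\ge1$. We sum (13) from $a$ to $j$ and obtain $z_j\le z_{a-1}+2KTr$.

In both cases $z_j\le K(1+3T)r$. Exchanging $x$ and $x'$, we conclude that $|z_j|\le K(1+3T)r$ for all $j$.

**Step 4: conclusion.** Sum (11) over a block of $\theta/h$ indices containing $j$. By Step 3 and (5),
$$\theta\big(|\ell_j(x)-\ell_j(x')|-2L\theta\big)\le2K(1+3T)r,$$
which gives (10). ∎

With several types, no single value function need satisfy (11). We use an energy comparison instead.

**Lemma 4.2.** *In case (C), with the same notation,*
$$|\rho_j(x)-\rho_j(x')|\le C\theta+C\sqrt{(r+\delta)/\theta}.\tag{15}$$

*Proof.* Write $\rho_0^i=\mu^i/w$. Then $\rho_0=\sum_i\rho_0^i$ is bounded, and $\sum_i|\rho_0^i(x)-\rho_0^i(x')|\le K(r+2\delta)$.

A *stay* at $x$ is a maximal block $\{a,\dots,b\}$ on which a path equals $x$. Consider a stay of an optimal path with $a\ge1$ and $b<N$. Replacing $x$ by $\gamma_{a-1}$ on this block saves at least $\lambda$ in moving cost. It changes the running cost by at most $C(b-a+1)h$. So the stay lasts at least $\tau_0=\lambda/C$.

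An optimal path therefore has at most $2+T/\tau_0$ stays at $x$. Moreover, the total mass of the paths visiting $x$ is at most
$$w_x\Big(\rho_0(x)+\max_j\rho_j(x)+\frac h{\tau_0}\sum_{j\ge1}\rho_j(x)\Big)\le Cw_x .$$

Let $\gamma$ be an optimal path of type $i$ which visits $x$. Obtain $\gamma'$ by replacing every occurrence of $x$ by $x'$, including at index $0$. This creates no new jump. Each jump into or out of $x$ costs at most $Kr$ more. Writing $U_i=U^p_{i,N}$, we get
$$h\sum_{j\ge1:\ \gamma_j=x}\big(p_j(x)-p_j(x')\big)\le Cr+U_i(\gamma_0)-U_i(\gamma'_0).$$
Integrate over these paths, sum over $i$ and divide by $w_x$:
$$h\sum_{j\ge1}\rho_j(x)\big(p_j(x)-p_j(x')\big)\le Cr+\sum_i\rho_0^i(x)\big(U_i(x)-U_i(x')\big).$$
Add the same inequality with $x$ and $x'$ exchanged. Since $U_i$ and $\rho_j$ are bounded and $V_j$ is Lipschitz,
$$h\sum_{j\ge1}\big(\rho_j(x)-\rho_j(x')\big)\big(q_j(x)-q_j(x')\big)\le C(r+\delta).$$
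The function $F_N'$ is increasing and uniformly Lipschitz on bounded sets. Hence
$$h\sum_{j\ge1}|\rho_j(x)-\rho_j(x')|^2\le C(r+\delta).$$
Averaging over a block of $\theta/h$ indices containing $j$, and using (9), gives (15). ∎

**Theorem 4.3.** *Assume (H1)–(H3).*

*(i) In cases (A) and (B), there is a continuous function $p$ such that $(Q,p)$ is an equilibrium for every minimizer $Q$ of $\mathcal E$. For every $x$ it satisfies $v_-(t)\le\partial_tp(t,x)\le v_+(t)$ in the sense of distributions, and*
$$|p(t,x)-p(t,x')|\le C_1\,d(x,x')^{1/2}\qquad\text{for all }t\in[0,T].$$
*The constant $C_1$ depends only on $K$, $L$, $T$ and $\operatorname{diam}\Omega$. If $f$ is $c_0$-convex, then $\rho=F'(p-V)$ is also Lipschitz in $t$ and $1/2$-Hölder in $x$.*

*(ii) In case (C), the density $\rho$ is Lipschitz in $t$ and $1/3$-Hölder in $x$. If moreover $f\in C^1([0,\infty))$, then $(Q,V+f'(\rho))$ is an equilibrium for every minimizer $Q$.*

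*Proof.* Let $Q$ and $\rho$ be the limits obtained in Step 1 of Theorem 3.4. Put $\sigma_N=\rho_N-e^{q_N}/N$, so that $\sigma_N\in\partial F(q_N)$.

**Step 1: cases (A) and (B).** The functions $p_N$ are uniformly bounded. By (5) and (10), they are equicontinuous up to errors which vanish as $N\to\infty$. By the Arzelà–Ascoli argument, a subsequence converges uniformly to a continuous $p$.

The bounds on $\partial_tp$ follow from (5). Inequality (10) holds for $p$ with every $\theta\in(0,T]$. The choice $\theta=T\sqrt{r/\operatorname{diam}\Omega}$ gives the Hölder estimate.

For each $a\in\mathbb R$, the inequality $F(a)\ge F(q_N)+\sigma_N(a-q_N)$ passes to the weak limit. Hence $\rho\in\partial F(p-V)$ a.e., that is, $p-V\in\partial f(\rho)$.

**Step 2: case (C).** Here $Q$ is a minimizer, by Step 2 of Theorem 3.4. By (9) and (15), we may assume that $\rho_N\to\rho$ uniformly. Taking $\theta=T(r/\operatorname{diam}\Omega)^{1/3}$ in the limit of (15) gives the Hölder estimate.

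If $f\in C^1([0,\infty))$, put $p=V+f'(\rho)$. We have $q_N\le f'(\sigma_N)$, with equality where $\sigma_N>0$. Where $\sigma_N=0$, we have $\rho_N\le C/N$.

**Step 3: individual optimality.** In all the cases where $p$ has been defined, the previous steps give
$$p_N\le p+o(1)\ \text{ uniformly},\qquad\iint(p-p_N)\rho_N\to0 .\tag{16}$$
Let $U_{i,N}$ be the discrete value at the equilibrium prices. The first property in (16) and Lemma 3.3 imply that $U_{i,N}\circ\Pi\le U_i^p+o(1)$ uniformly. By lower semicontinuity, the second property in (16) and the uniform continuity of $p$,
$$\begin{aligned}\sum_i\int J_i^p\,dQ^i&\le\liminf_N\sum_i\int J_i^{p_N}\,dQ_N^i\\&=\liminf_N\sum_i\int U_{i,N}\circ\Pi\,dm^i_{0,N}\ \le\ \sum_i\int U_i^p\,dm_0^i .\end{aligned}$$
Since $J_i^p\ge U_i^p\circ e_0$, equality holds $Q^i$-a.e. Thus $(Q,p)$ is an equilibrium. Lemma 3.2 extends the conclusion to every minimizer. ∎

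**Remark 4.4.** If $f'_+(0)$ is finite, we may replace $p$ in (i) by $\max\{p,V+f'_+(0)\}$. This raises the price only where $\rho=0$, so it preserves the equilibrium. It also preserves the estimates. The new price equals $V+f'(\rho)$ when $f\in C^1([0,\infty))$. For a pure capacity constraint, it gives a nonnegative rent which vanishes where the capacity is not reached.

We record three special cases.

- For the cost $|x-y|$ and uniformly convex $f$, any initial measure, even a Dirac mass, immediately becomes a Hölder continuous density.
- Under a capacity constraint, in cases (A) and (B), the market is cleared by a rent which is Lipschitz in time and $1/2$-Hölder in space.
- In problem (1) with $f(\rho)=\rho^2/2$ and Lipschitz $V$ and $m_0$, the solution is Hölder continuous in $(0,T)\times\Omega$ for every Lipschitz final cost. The continuity results of [6] require a piecewise constant final cost.

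## 5. Optimality of the exponents

For the cost counting the jumps, Lipschitz Dirichlet data and a Lipschitz potential give a density which is Lipschitz in space [6, Theorem 5.2]. This fails when the cost depends on the distance. In the following example, a region where nobody moves separates two opposite streams of agents. It closes at an interior point and then reopens.

**Proposition 5.1.** *Let $\Omega=[-1,1]$ with normalized Lebesgue measure. Take one type, with $A=0$, $f(\rho)=\rho^2/2$ for $\rho\ge0$, and $c(x,y)=\lambda\mathbb 1_{x\ne y}+|x-y|$, where $\lambda\ge0$. On some time interval $[-\tau,\tau]$, there are $V\in C^\infty$ and Lipschitz data $m_0,\Psi$ for which the optimal density is positive and*
$$\rho(t,t^2/4)-\rho(t,4t^2)=4t .$$
*In particular, $\rho$ and $p$ are not $\alpha$-Hölder continuous near $(0,0)$ for any $\alpha>1/2$. Moreover, $\rho(\cdot,x)$ is not $C^1$ for small $x>0$.*

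*Proof.* **Step 1: the price.** Take $\tau\le1/8$. Let $R_-=\{x\le t^2/4\}$ and $R_+=\{x\ge4t^2\}$, and let $R_0$ be the region between them. Define
$$u=\begin{cases}x-t^2&\text{in }R_-,\\-\frac53(t^2+x)+\frac83|t|\sqrt x&\text{in }R_0,\\t^2-x&\text{in }R_+,\end{cases}\qquad p=\begin{cases}2t&\text{in }R_-,\\\frac{10}3t-\frac83\operatorname{sgn}(t)\sqrt x&\text{in }R_0,\\-2t&\text{in }R_+.\end{cases}$$
Substituting $\sqrt x=|t|/2$ and $\sqrt x=2|t|$ shows that both functions are continuous. We have $p=-\partial_tu$. In $R_0$,
$$\partial_xu=-\tfrac53+\tfrac43|t|/\sqrt x\in(-1,1),$$
so $u(t,\cdot)$ is $1$-Lipschitz. The function $s=\frac{10}3-\partial_tp$ equals $\frac43$ in $R_-$, $0$ in $R_0$ and $\frac{16}3$ in $R_+$.

**Step 2: the density.** Choose a nonnegative $\zeta\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ on $[-\frac14,\frac14]$. Choose smooth probability densities $\kappa_-$ and $\kappa_+$ supported in $(-1,-\frac34)$ and $(\frac34,1)$. The functions
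$$a_\pm(t)=\int_{\{x:(t,x)\in R_\pm\}}\zeta(x)s(t,x)\,dx$$
are polynomials, because both parabolas lie where $\zeta=1$. Define $\rho$ and $V$ by
$$\rho(0,\cdot)=1,\qquad\partial_t\rho=-\zeta s+a_-\kappa_-+a_+\kappa_+,\qquad V=p-\rho .$$
Then $\rho(t,\cdot)$ has mass $1$, and it is positive if $\tau$ is small.

For $|x|<\frac14$ we have $\rho=1+p-\frac{10}3t$, so $V=\frac{10}3t-1$. For $x\notin[0,\frac1{16}]$, both $p$ and $\rho$ are smooth. Hence $V\in C^\infty$. The initial density $m_0=\rho(-\tau,\cdot)$ is Lipschitz.

Let $Q$ be the following plan. Agents leave the point $x$ at time $t$ with intensity $\zeta(x)s(t,x)\,dx\,dt$. If $(t,x)\in R_\pm$, they land at a point with law $\kappa_\pm$. There are no other jumps. This plan has density $\rho$.

**Step 3: optimality.** Choose a smooth $\beta:\Omega\to[0,1]$ which vanishes on $[-\frac12,\frac12]$ and equals $1$ for $|x|\ge\frac34$. Put $\hat u=u-\lambda\beta$ and $\Psi=\hat u(\tau,\cdot)$. Then
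$$\hat u(t,x)-\hat u(t,y)\le c(x,y),$$
with equality for all the jumps used by $Q$.

For any curve $\gamma$ and any partition $(t_l)$ of $[-\tau,\tau]$, a telescopic sum gives
$$\hat u(-\tau,\gamma(-\tau))-\Psi(\gamma(\tau))\le S(\gamma)+\sum_l\int_{t_l}^{t_{l+1}}p(t,\gamma(t_l))\,dt .$$
Refining the partition, we obtain $J^p(\gamma)\ge\hat u(-\tau,\gamma(-\tau))$. Equality holds for $Q$-a.e. curve. So $(Q,p)$ is an equilibrium, and $\rho$ is the optimal density by Lemma 3.2.

Near the origin $\rho=1+p-\frac{10}3t$, and the stated properties follow from the formula for $p$. ∎

The example falls under case (A) when $\lambda=0$, and under case (B) for every $\lambda\ge0$. The same plan also solves the Dirichlet problem with the Lipschitz final density $\rho(\tau,\cdot)$.

## 6. Time-dependent tastes

In Proposition 2.3, the tastes cancel because they do not depend on time. We now allow $A_i=A_i(t,x)$ in (2) and (7). Lemma 3.2 remains valid, with the same proof.

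Some regularity can be obtained by reparametrizing time. We borrow this device from the study of kinetic models, see [16]. It is particularly simple here, because $S_i$ does not depend on the parametrization.

**Proposition 6.1.** *Assume (H1) and (H3), with $f$ $c_0$-convex. Suppose that the functions $G_i=V+A_i$ are continuous and $C^2$ in time, with $|\partial_tG_i|\le L$ and $|\partial_t^2G_i|\le L$. Then the density of any minimizer satisfies*
$$\int_0^T\!\!\int_\Omega|\partial_t\rho|^2\,dx\,dt\le\frac{L(T+2)}{c_0}.$$

*Proof.* Let $\zeta\in C_c^\infty(0,T)$ increase from $0$ to $1$, equal $1$ near a given compact interval, and then decrease to $0$. Put $\phi_\varepsilon(t)=t+\varepsilon\zeta(t)$. Let $Q_\varepsilon$ be the image of a minimizer $Q$ under $\gamma\mapsto\gamma\circ\phi_\varepsilon^{-1}$. Its density is $\rho_\varepsilon(t,\cdot)=\rho(\phi_\varepsilon^{-1}(t),\cdot)$. Up to a term independent of $\varepsilon$,
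$$\mathcal E(Q_\varepsilon)=\sum_i\int\!\!\int_0^TG_i(\phi_\varepsilon(t),\gamma(t))\,\phi_\varepsilon'(t)\,dt\,dQ^i+\iint f(\rho)\,\phi_\varepsilon' .$$
The last term is affine in $\varepsilon$. The second derivative of the first is at most
$$L\int_0^T\big(\zeta^2\phi_\varepsilon'+2|\zeta\zeta'|\big)\,dt\le L(T+2).$$
Minimality of $Q$ and $c_0$-convexity now give
$$\frac{c_0}2\|\rho_\varepsilon-\rho\|_{L^2}^2\le\mathcal E(Q_\varepsilon)-\mathcal E(Q)\le\frac{L(T+2)}2\varepsilon^2 .$$
This bounds the difference quotients of $\rho$ on the given interval, which was arbitrary. ∎

The exponent $2$ cannot be increased. The obstruction is a chain of moves in which each group takes the place vacated by the next.

**Proposition 6.2.** *There is a sequence of problems on finite state spaces, with three types and uniformly bounded costs, potentials and initial densities, which satisfy the assumptions of Proposition 6.1 with $L=c_0=1$ and $T=2$, and for which $\|\partial_t\rho\|_{L^q}\to\infty$ for every $q>2$.*

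*Proof.* Let $n\ge2$, and take $\Omega=\{0,\dots,n\}$ with the uniform measure. The time interval is $[-1,1]$. Let $f(\rho)=\rho^2/2$ and $V=0$. All types have $c(x,y)=|x-y|/n$ and $\Psi(x)=-x/n$. Their tastes are
$$A_0=0,\qquad A_\pm(t,x)=\pm(-1)^xt .$$

Put $b_x=(x+1)(n-x)/n^2\in[0,1]$, so that $b_{-1}=b_n=0$. At the site $x$, place initially a density $1-b_x$ of type $0$, and a density $b_x$ of the type whose sign is $(-1)^x$.

Consider the plan in which type $0$ never moves, while every other agent jumps from its site $x$ to $x+1$ at a time uniformly distributed in $[0,n^{-2}]$. With $\chi(t)=\min\{t_+,n^{-2}\}$, its density is
$$\rho(t,x)=1+n^2\chi(t)(b_{x-1}-b_x)=1+(2x-n)\chi(t).$$

We check that this plan is an equilibrium with $p=\rho$. A curve starting at $x$, whose lowest position is $x-k$, satisfies
$$S(\gamma)+\Psi(\gamma(1))\ge(2k-x)/n.$$
The prescribed curves have $k=0$ and attain equality.

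The prescribed running cost is $\rho(t,x)$ for type $0$, and $\rho(t,x)+\min\{t,2\chi(t)-t\}$ for the moving agents. In each case, this is at every time the least running cost available on the sites $y\ge x$. So no curve with $k=0$ does better. A curve with $k\ge1$ saves at most $2(k+1)\int\chi\,dt\le4k/n^2$ in running cost. It pays at least $2k/n$ more in the other terms, so it does not do better either.

By Lemma 3.2, $\rho$ is the optimal density. Since $\partial_t\rho=2x-n$ for $0<t<n^{-2}$ and $\partial_t\rho=0$ otherwise,
$$\|\partial_t\rho\|_{L^q}^q\sim\frac{n^{q-2}}{q+1}\qquad\text{as }n\to\infty .\qquad∎$$
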